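# Grouped factor structures without a functional form: identification, consistency and exact recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the latent groups of a grouped factor model can be defined and recovered without specifying a link function, an outcome distribution or a number of factors. We consider nonseparable panels with i.i.d. unit types, a mixing aggregate state and conditionally independent observations. A group is defined as a maximal set of types in which every non-negligible part reveals the same aggregate information. When a known finite number of groups exhausts the population, the partition that *minimizes* how much each cluster explains of the whole panel misclassifies a vanishing fraction of units, at any relative rate of $N$ and $T$. The factors may be global, nested, dependent across groups or infinite in number. Regressors can be held fixed under overlap and Hölder conditions when the state is bounded and finite-dimensional.

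Under additional compactness, continuity and separation conditions, a polynomial-time refinement recovers every membership when $T\ge(1+\epsilon)C^{-1}\log N$, where $C$ is a Chernoff information. Data that are not finite-valued must be discretized finely enough. When $T\le(1-\epsilon)C^{-1}\log N$, even an oracle that knows the model and the factors fails. Any sufficiently small fixed penalty selects the number of groups, but no single estimator of that number is consistent in all these models.

**Keywords:** Chernoff information; Clustering; Factor analysis; Longitudinal data; Nonparametric identification.

## 1 Introduction

Units in a large panel often fall into groups that respond to different aggregate shocks. Ando and Bai (2016, 2017) estimated such groups in linear models, and Zhang et al. (2021) studied a linear model with common and cluster-specific factors. Ando and Bai (2022) treated exponential families with unit-specific slopes. They stated that maximum likelihood recovers all memberships when $N$ grows at most polynomially in $T$. A related literature groups units by equality of their coefficients, time effects or regression functions (Bonhomme and Manresa (2015), Su et al. (2016), Vogt and Linton (2017), Wang and Su (2021)).

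In a grouped factor model, members of one group need not resemble each other. They share only the factors to which they respond. The papers on these models express this by a low-rank restriction on the scale of a chosen link function, and changing the link changes the rank. This raises a basic question. Are the groups a property of the population, or of the specification used to find them? If they belong to the population, how much is lost by not knowing the specification?

Existing nonparametric results do not answer these questions. Athey and Imbens (2025) and Freeman and Kristensen (2026) studied panels with nonparametric two-way heterogeneity, but not their division into factor groups. Ryabko (2017) clustered finitely many time series without a model, for mutually independent clusters. Zhang and Stout (1999) partitioned test items by conditional covariances within a class of monotone index models. The idea that factors are the information surviving cross-sectional aggregation appears in Chamberlain and Rothschild (1983) and, through tail σ-fields, in Ellis and Junker (1997). Hallin and Liška (2011) developed a linear version for known blocks.

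In contrast, this paper treats unknown groups, unknown nonlinear responses and dependent factors together. Three difficulties arise.

First, a group must be defined without reference to rank. We use the property that any non-negligible part of a group reveals everything that the whole group reveals about the aggregate state.

Second, goodness of fit cannot find the groups. With unrestricted functional forms, a cluster that mixes several groups fits its members as well as a pure cluster does. A mixed cluster does, however, reveal more about the panel. We therefore minimize explanatory power. This extends the dimension-minimization principles of Ma et al. (2007) and Poling and Lerman (2014) from linear subspaces to σ-fields.

Third, the information in a cluster is a discontinuous function of its composition, and it must be controlled over all partitions at once. We combine a dimension-free perturbation bound with a weak compactness argument.

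The contributions are as follows. We identify the groups nonparametrically (Proposition 1 and Theorem 1). Given their finite number, we estimate them consistently, with no smoothness or dimension restriction unless regressors must be held fixed (Theorem 2). Under the regularity and separation conditions of Assumption D, we locate the exact recovery threshold and show that ignorance of the model does not move it (Theorems 3 and 4). Finally, we show that the number of groups is identified but has no universally consistent estimator (Theorem 5). To our knowledge, these are the first results of this generality for dependent group factors.

Several tools are borrowed. Regularized kernel estimates of explained variation are due to Fukumizu et al. (2009), and the richness of exponential kernels on Hilbert spaces to Christmann and Steinwart (2010). We use spectral denoising as in Chatterjee (2015) and the neighborhood distance of Zhang et al. (2017). Refining a rough partition to reach a Chernoff (1952) exponent is familiar from Abbe and Sandon (2015), and Xu et al. (2020) combined this step with discretization.

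Section 2 gives the model and Section 3 the estimators. Section 4 states the theory, which Section 5 applies to generalized linear models. Section 6 concludes. All proofs are in the supplementary material that follows.

## 2 Model

We observe Euclidean vectors $z_{it}=(y_{it},x_{it})$ for $i\le N$ and $t\le T$. Unit $i$ has an unobserved type $\alpha_i\in\mathcal A$ with distribution $\nu$. Period $t$ has an unobserved state $\omega_t\in\Omega$ with distribution $\pi$. Both spaces are standard Borel. Given all types and states, the observations are independent, and

$$z_{it}\sim P_{\alpha_i,\omega_t}\tag{1}$$

for an unknown probability kernel $P$. With i.i.d. states, this is the general form of a dissociated row-and-column exchangeable array (Aldous (1981)).

Fix a Borel function $\psi$ with $|\psi|\le1$, such as $\tanh$. The *response* is either

$$\mu(\alpha,\omega)=E_{\alpha,\omega}[\psi(y)]\tag{2}$$

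or, for a chosen regressor value $x_0$,

$$\mu(\alpha,\omega)=\lim_{h\downarrow0}E_{\alpha,\omega}\big[\psi(y)\,\big|\,\|x-x_0\|\le h\big].\tag{3}$$

Version (3) is appropriate when a unit's regressors may depend on the factors of other groups. All definitions below refer to the chosen response. Write $\mu_\alpha=\mu(\alpha,\cdot)\in L^2(\pi)$.

For measurable $A\subset\mathcal A$, let $\mathcal F_A$ be the σ-field on $\Omega$ generated by the $\pi$-null sets and the aggregates

$$\omega\mapsto\int_B\mu(\alpha,\omega)\,\nu(d\alpha),\qquad B\subset A.$$

It is the information about the state revealed by the types in $A$.

**Definition.** A set $A$ is *cohesive* if $\nu(A)>0$ and $\mathcal F_B=\mathcal F_A$ for every $B\subset A$ with $\nu(B)>0$.

**Proposition 1: Canonical groups.**

*(i) There is a finite or countable partition $\mathcal A=A_0\cup A_1\cup A_2\cup\cdots$ in which $A_0$ contains no cohesive set and the sets $A_j$, $j\ge1$, are cohesive with distinct σ-fields $\mathcal F_j=\mathcal F_{A_j}$. It is unique up to null sets and labels.*

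*(ii) Suppose $\nu(A)>0$ and, for every pair $\omega,\omega'$, the set $\{\alpha\in A:\mu(\alpha,\omega)=\mu(\alpha,\omega')\}$ has measure $0$ or $\nu(A)$. Then $A$ is cohesive. If the second case occurs exactly when $\phi(\omega)=\phi(\omega')$, for a Borel map $\phi$ into a standard Borel space, then $\mathcal F_A=\sigma(\phi)$ up to null sets.*

We call $A_1,A_2,\dots$ the *groups*, and put $g_i^0=j$ when $\alpha_i\in A_j$. Some examples follow.

**Example 1** Let $\omega\in\mathbb R^d$ stack all factors, and let $\mu(\alpha,\omega)=h_\alpha(\lambda_\alpha'\omega)$. Each $h_\alpha$ is strictly increasing and otherwise arbitrary. Suppose that, within $A$, the loading has a density on a subspace $L$. By part (ii), $A$ is cohesive and $\mathcal F_A$ is generated by the projection of $\omega$ on $L$. Thus the usual factor groups are canonical groups whenever their loadings have densities and their factors generate distinct σ-fields. Global and nested factors are allowed.

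In this example $\nu(A_0)=0$ for *every* loading distribution. Indeed, given $\nu(A)>0$, take $L$ of least dimension with $\nu(A\cap\{\lambda\in L\})>0$. That intersection is cohesive by part (ii).

**Example 2** Suppose the types in $A$ have a density on a connected open subset of a Euclidean space, on which $\mu$ is real-analytic in $\alpha$. A nonzero analytic function has a null zero set, so $A$ is cohesive. Neither monotonicity nor an index is needed.

**Example 3** Let $\omega\in\{-1,1\}^{\mathbb N}$ and $\mu=\sum_kc_kv_k\omega_k$ on $A$. Here $c_k\ge0$, $\sum_k c_k\le1/4$, and the loadings $v_k$ are independent and uniform on $[1,2]$. By part (ii), $A$ is cohesive with $\mathcal F_A=\sigma(\omega_k:c_k>0)$. There may be infinitely many factors.

## 3 Estimation

### 3.1 Model building

Consider the first $n\le N$ units. Put $\underline n=\min(n,T)\ge3$ and $\tau=1/\log\underline n$. For sequences indexed by time, write $\langle a,b\rangle_T=T^{-1}\sum_ta_t'b_t$, with norm $\|\cdot\|_T$.

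We first form an $n\times T$ matrix $W$ with rows $W_i$. For response (2), set $W_{it}=\psi(y_{it})$. For response (3), let $h=\exp(-\sqrt{\log\underline n})$ and

$$X^{(0)}_{it}=1\{\|x_{it}-x_0\|\le h\},\qquad X^{(1)}_{it}=\psi(y_{it})X^{(0)}_{it}.$$

Let $\hat X^{(0)},\hat X^{(1)}$ be their best Frobenius approximations of rank at most $\lfloor\underline n^{1/4}\rfloor$. Then $W_{it}$ is $\hat X^{(1)}_{it}/\hat X^{(0)}_{it}$ clipped to $[-1,1]$, or zero if the denominator vanishes.

For a set $D$ of units, define the $T\times T$ matrices

$$(\hat H_D)_{ts}=\frac1T\exp\Big(\frac1n\sum_{i\in D}W_{it}W_{is}\Big),\qquad \hat R_D=\hat H_D(\hat H_D+\tau I)^{-1},$$

and put

$$\hat I(D)=\frac1n\sum_{i=1}^n\langle W_i,\hat R_DW_i\rangle_T.$$

This measures how much of the whole panel is explained by a kernel ridge regression on the units in $D$. Among partitions $G=(G_1,\dots,G_K)$, with empty clusters allowed, let $\hat G^K$ minimize

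$$\hat Q(G)=\sum_{k=1}^K\frac{|G_k|}{n}\hat I(G_k).\tag{4}$$

To select the number of groups with a penalty $\kappa>0$, let $\hat S$ minimize

$$\mathrm{IC}(K)=\hat Q(\hat G^K)+\kappa K,\qquad K\le K_{\max}.\tag{5}$$

### 3.2 Classifying every unit

The next procedure applies (4) only to a pilot sample. Its inputs are the number of groups $S$ and a finite Borel partition $\mathcal P$ of the range of $z$. Let $Z_{it}$ be the indicator vector of the cell containing $z_{it}$. Maxima and logarithms of vectors are coordinatewise.

**Estimation algorithm**

*Step 1.* Choose $n\le\min(N,T)$ with $n\to\infty$. Compute $\hat G^S$ on the first $n$ units, and put $\hat R_j=\hat R_{\hat G^S_j}$.

*Step 2.* For pilot units $k,i$, compute
$$d(k,i)=\max_{l\le n,\ l\notin\{k,i\}}|\langle Z_k-Z_i,Z_l\rangle_T|.$$
Let $\mathcal N_k$ contain the $m=\lceil\tau n\rceil$ pilot units nearest to $k$. Form the template $\hat p_{kt}=\max\big(m^{-1}\sum_{i\in\mathcal N_k}Z_{it},\,\tau\big)$.

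*Step 3.* Give template $k$ the label $j$ that maximizes $\sum_{i\in\mathcal N_k}\langle W_i,\hat R_jW_i\rangle_T$.

*Step 4.* For each $i\le N$, let $\tilde g_i$ be the label of the template that maximizes $\sum_tZ_{it}'\log\hat p_{kt}$.

**Remark 1** With $n=\min(\lfloor\log N\rfloor,T)$, exhaustive search in Step 1 needs at most $N^{\log S}$ evaluations. For fixed $S$ and $\mathcal P$, the algorithm is therefore polynomial in $N$ and $T$ and needs no starting values. This is an asymptotic statement, and we do not claim that so small a pilot works well in practice.

## 4 Asymptotic properties

### 4.1 Assumptions

The model is held fixed as $N,T\to\infty$.

**Assumption A: Types and states.** The types are i.i.d. The states are independent of the types, stationary, and strongly mixing with summable coefficients.

**Assumption B: Number of groups.** In Proposition 1, $\nu(A_0)=0$ and there are $S<\infty$ groups.

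**Assumption C: Regressors.** Nothing is required for response (2). For response (3), $\Omega$ is a bounded subset of some $\mathbb R^d$. There are $a,c,L>0$ such that, for all $\alpha,\omega,\omega'$ and all $h\in(0,c)$,

$$P_{\alpha,\omega}(\|x-x_0\|\le h)\ge ch^L,\qquad \|P_{\alpha,\omega}-P_{\alpha,\omega'}\|_{TV}\le L\|\omega-\omega'\|^a,$$

and the conditional mean in (3) is within $Lh^a$ of its limit.

**Assumption D: Conditions for exact recovery.**

(D1) The spaces $\mathcal A$ and $\Omega$ are compact metric, $\nu$ has full support, and the groups are closed sets that partition $\mathcal A$. The response is continuous. The laws $P_{\alpha,\omega}$ are mutually absolutely continuous and are continuous in $(\alpha,\omega)$ in total variation.

(D2) If $\alpha\in A_j$ and $l\ne j$, then $\mu_\alpha$ is not $\mathcal F_l$-measurable.

**Remark 2** The estimators do not use $d,a,c$ or $L$. Assumption D is not needed for average consistency. Condition (D2) says that no unit's response is a function of another group's factors. It plays the role of the nonzero loadings and imperfect factor correlation assumed by Ando and Bai (2022). It permits global factors but excludes nested groups.

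### 4.2 Asymptotic results

For a σ-field $\mathcal F$ on $\Omega$, define its explanatory power by

$$V(\mathcal F)=\int\big\|E_\pi[\mu_\alpha\mid\mathcal F]\big\|^2_{L^2(\pi)}\,\nu(d\alpha).$$

For nonempty $J\subset\{1,\dots,S\}$, put $\mathcal F_J=\bigvee_{j\in J}\mathcal F_j$ and $V_J=V(\mathcal F_J)$. Write $V_j=V_{\{j\}}$ and

$$Q_0=\sum_j\nu(A_j)V_j,\qquad\gamma=\min_{j\ne l}\big\{V_{\{j,l\}}-\min(V_j,V_l)\big\},$$

with $\gamma=1$ if $S=1$. The first result explains why (4) is minimized.

**Theorem 1: Identification.** *Under Assumption B, $0<\gamma\le1$, and every measurable partition $B_1,\dots,B_K$ of $\mathcal A$ satisfies*

$$\sum_k\nu(B_k)V(\mathcal F_{B_k})\ \ge\ Q_0+\gamma\Big\{1-\sum_k\max_j\nu(B_k\cap A_j)\Big\}.$$

*For $K=S$, the groups are the unique minimizer of the left side, up to null sets and labels.*

For a partition $G$ of the sample, let $p_{jk}$ be the fraction of the $n$ units that belong to group $j$ and cluster $k$. Its impurity is $\operatorname{imp}(G)=1-\sum_k\max_jp_{jk}$.

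**Theorem 2: Average consistency.** *Under Assumptions A–C, let $n,T\to\infty$ at any relative rate; $n=N$ is allowed. For every fixed $K\ge S$, $\operatorname{imp}(\hat G^K)=o_p(1)$. For $K=S$, after relabeling,*

$$\frac1n\#\{i\le n: i\notin\hat G^S_{g_i^0}\}=o_p(1).$$

For response (2), this theorem requires only measurability of the model. The dependence between the factors of different groups is unrestricted.

We next ask how many periods are needed to classify everyone. For $S\ge2$ and $s\in[0,1]$, define

$$\rho_s(\alpha,\alpha',\omega)=\int\Big(\frac{dP_{\alpha',\omega}}{dP_{\alpha,\omega}}\Big)^sdP_{\alpha,\omega},\qquad C(\alpha,\alpha')=-\min_{s\in[0,1]}\int\log\rho_s(\alpha,\alpha',\omega)\,\pi(d\omega).$$

Let $C$ be the infimum of $C(\alpha,\alpha')$ over types in different groups. Define $\rho^{\mathcal P}$ and $C_{\mathcal P}$ in the same way from the law of $Z$. If $z$ is finite-valued and $\mathcal P$ separates its values, then $C_{\mathcal P}=C$.

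**Theorem 3: Exact recovery.** *Suppose Assumptions A–D hold and $S\ge2$ is known.*

*(i) We have $0<C<\infty$. Moreover, $C_{\mathcal P_k}\uparrow C$ along any refining sequence of finite partitions that generates the Borel sets.*

*(ii) For any fixed $\mathcal P$ and $\epsilon>0$, with probability tending to one and after relabeling,*

$$\frac1N\#\{i\le N:\tilde g_i\ne g_i^0\}\le\exp\{-T(C_{\mathcal P}-\epsilon)\}.$$

*Consequently, if $\limsup T^{-1}\log N<C$, then for every sufficiently large fixed $k$, the algorithm using $\mathcal P_k$ recovers all memberships with probability tending to one.*

Knowledge of the model cannot improve this constant.

**Theorem 4: Optimality.** *Suppose Assumptions A–D hold, $S\ge2$, and $\liminf T^{-1}\log N>C$. Consider any classifier that uses the data, the true model and the realized states. Its probability of recovering all memberships, up to labels, tends to zero.*

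### 4.3 The number of groups

**Theorem 5: Selection and its limits.**

*(i) Under Assumptions A–C, let $K_{\max}\ge S$ and $0<\kappa<\gamma\min_j\nu(A_j)$ be fixed. Then $P(\hat S=S)\to1$ as $n,T\to\infty$.*

*(ii) Fix any sequence $(N,T)\to\infty$. No estimator of $S$ is consistent in every model satisfying Assumptions A–D. This holds even if $S\le2$, outcomes are binary, states are i.i.d., and there are no regressors.*

Part (i) implies that $S$ is identified, since a small enough $\kappa$ works for any two given models. Part (ii) shows that the need for a model-dependent penalty cannot be removed in this class. Its proof uses an alternation argument of the kind behind the testability criterion of Dembo and Peres (1994). Ryabko (2017) discusses related obstacles for ergodic time series.

## 5 Application to generalized linear models

Consider the model of Ando and Bai (2022), including the global factors of their Remark 1. The outcome follows a logit, probit, Poisson or unit-variance Gaussian model with index

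$$\theta_{it}=b_{i0}+x_{it}'b_i+f_{t,0}'\lambda_{i0}+f_{t,g_i}'\lambda_i,\qquad x_{it}=\Phi_i\omega_t+v_{it}.$$

Here $\omega_t=(f_{t,0},\dots,f_{t,S})$, and the $v_{it}$ are i.i.d. standard normal vectors, independent of types and states. The regressors may load on the factors of every group.

**Corollary 1.** *Let Assumption A hold, and let $\omega_t$ have a compactly supported density. Suppose each of the $S\ge2$ groups has positive probability. Given the group, suppose the unit coefficients have compact support, $(\lambda_{i0},\lambda_i)$ has a density, and $\|\lambda_i\|$ is bounded away from zero. Use response (3) with $\psi=\tanh$ and $x_0=0$. Then Assumptions B–D hold and $g_i^0=g_i$, so Theorems 1–4 apply.*

The same algorithm handles all four families, without being told the family or the numbers of factors. It allows $N$ to grow exponentially in $T$, up to the optimal exponent. On the event of exact recovery, any estimator or test computed from the estimated groups equals its known-group counterpart.

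## 6 Concluding remarks

Factor groups can be defined through the information in cross-sectional aggregates, without a link function or a rank. Given their finite number, one criterion recovers them under Assumptions A–C. Under Assumption D, not knowing the model costs nothing to first order in the panel length needed for exact recovery.

The results have limits. They are pointwise in the model, and Theorem 2 gives no rate. We treat types as random draws, whereas Ando and Bai (2022) treat them as parameters, and we do not study slope estimation. Finite-sample performance and cross-sectional dependence in the errors remain to be investigated.

## SUPPLEMENTARY MATERIAL

### A. Proofs of Proposition 1 and Theorem 1

The field $\mathcal F_A$ increases with $A$ and is unchanged by null modifications of $A$. The field of a countable union is the join of the fields. We also have

$$\mu_\alpha\text{ is }\mathcal F_A\text{-measurable for almost every }\alpha\in A.\tag{6}$$

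To see this, take $h$ in a countable basis of $L^2(\mathcal F_A)^\perp$. Then $\int_B\langle\mu_\alpha,h\rangle\,d\nu=0$ for all $B\subset A$, so $\langle\mu_\alpha,h\rangle=0$ almost everywhere on $A$.

**Proof of Proposition 1.** (i) Cohesive sets that overlap in positive measure have the same field. Hence only countably many fields arise from cohesive sets.

A countable union of cohesive sets with field $\mathcal F$ is again cohesive with field $\mathcal F$, because every non-null subset meets one of them in positive measure. For each such field, choose a union of maximal measure. These unions are almost disjoint, and their complement contains no cohesive set.

For uniqueness, consider any partition with the stated properties. A cohesive set $B$ meets $A_0$ in a null set, and it meets $A_j$ in positive measure only if $\mathcal F_j=\mathcal F_B$. So the $A_j$ are exactly the maximal cohesive sets.

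(ii) Up to null sets, $\mathcal F_B$ is generated by the Borel map $\xi_B:\omega\mapsto1_B\mu(\cdot,\omega)\in L^2(\nu)$. By hypothesis, the maps $\xi_B$ with $B\subset A$ and $\nu(B)>0$ all have the same fibers. So does $\phi$, when it is given.

Two Borel maps $\xi,\xi'$ between standard Borel spaces with the same fibers generate the same σ-field. Indeed, for $D\in\sigma(\xi')$, the sets $\xi(D)$ and $\xi(D^c)$ are disjoint and analytic. Disjoint analytic sets are separated by a Borel set (Kechris (1995), Theorem 14.7). Its preimage under $\xi$ is $D$. ∎

**Proof of Theorem 1.** Let $\Pi_J$ be the projection on $L^2(\mathcal F_J)$. The functional $V$ is increasing and takes values in $[0,1]$.

Suppose $V_{\{j,l\}}=V_j$. By Pythagoras, $\Pi_{\{j,l\}}\mu_\alpha=\Pi_j\mu_\alpha$ for almost every $\alpha$. By (6), $\mu_\alpha\in L^2(\mathcal F_j)$ for almost every $\alpha\in A_l$. Integrating over subsets of $A_l$ gives $\mathcal F_l\subset\mathcal F_j$. Thus $V_{\{j,l\}}=\min(V_j,V_l)$ would force $\mathcal F_j=\mathcal F_l$, and so $\gamma>0$.

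For any $J$, at most one $j\in J$ has $V_J-V_j<\gamma$. Therefore nonnegative numbers $p_j$ supported on $J$ satisfy

$$\Big(\sum_jp_j\Big)V_J\ge\sum_jp_jV_j+\gamma\Big(\sum_jp_j-\max_jp_j\Big).\tag{7}$$

By cohesion, a non-null $B_k$ has field $\mathcal F_J$ with $J=\{j:\nu(B_k\cap A_j)>0\}$. Apply (7) with $p_j=\nu(B_k\cap A_j)$ and sum over $k$.

The groups attain $Q_0$. Any other minimizer has each $B_k$ inside one group, which gives uniqueness when $K=S$. ∎

### B. Proof of Theorem 2

We use the covariance inequality of Ibragimov (1962). For bounded $f,f'$ and mixing coefficients $a(\cdot)$, it states that

$$|\operatorname{Cov}(f(\omega_t),f'(\omega_s))|\le4a(|t-s|)\|f\|_\infty\|f'\|_\infty.$$

It follows that time averages of uniformly bounded functions have variance $O(1/T)$. For bounded measurable $g$, it also gives

$$\frac1{nT}\sum_{i,t}g(\alpha_i,\omega_t)\to_p\iint g\,d\nu\,d\pi,\tag{8}$$

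since the variance is $O(1/n+1/T)$.

Put $M_{it}=\mu(\alpha_i,\omega_t)$ and $\Delta=\|W-M\|_{op}/\sqrt{nT}$.

**Lemma 1.** *Under Assumptions A and C, $\Delta=o_p(\tau^2)$.*

*Proof.* Let $U$ be an $n\times T$ matrix with independent centered entries bounded by 2. In the expansion of $E\operatorname{tr}(UU')^2$, only terms with equal row indices or equal column indices survive. Thus $E\|U\|_{op}^4\le16nT(n+T)$, and

$$\|U\|_{op}/\sqrt{nT}=O_p(\underline n^{-1/4}).$$

Applied conditionally on types and states, this proves the lemma for response (2).

For response (3), let $X$ be $X^{(0)}$ or $X^{(1)}$, with conditional mean $\bar X$. Put $r=\lfloor\underline n^{1/4}\rfloor$. Divide $\Omega$ into at most $r$ cells of diameter $O(r^{-1/d})$. Replacing each state by a representative of its cell gives a matrix $X^*$ of rank at most $r$, entrywise within $O(r^{-a/d})$ of $\bar X$. Expanding $\|X-\hat X\|_F^2\le\|X-X^*\|_F^2$ yields

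$$\|\hat X-X^*\|_F\le2\|\bar X-X^*\|_F+2\sqrt{2r}\,\|X-\bar X\|_{op}.$$

Hence $\|\hat X-\bar X\|_F/\sqrt{nT}=O_p(\underline n^{-b})$ for some $b>0$.

Entrywise, $\bar X^{(0)}\ge ch^L$ and $|\bar X^{(1)}|\le\bar X^{(0)}$. Considering separately whether $|\hat X^{(0)}-\bar X^{(0)}|\le\bar X^{(0)}/2$, we obtain the entrywise bound

$$\Big|W-\frac{\bar X^{(1)}}{\bar X^{(0)}}\Big|\le\frac{4}{ch^L}\Big(|\hat X^{(0)}-\bar X^{(0)}|+|\hat X^{(1)}-\bar X^{(1)}|\Big).$$

Therefore $\Delta=O_p(h^{-L}\underline n^{-b}+h^a)=o_p(\tau^2)$. ∎

The next definitions apply to any kernel $\mu$ with $|\mu|\le1$ on a product of probability spaces. For a weight $u:\mathcal A\to[0,1]$, let $\Gamma_u$ and $H_u$ be the operators on $L^2(\pi)$ with kernels

$$\Gamma_u(\omega,\omega')=\int u(\alpha)\mu(\alpha,\omega)\mu(\alpha,\omega')\,d\nu,\qquad H_u(\omega,\omega')=\exp\Gamma_u(\omega,\omega').$$

Both are positive semidefinite. For another weight $v$, put

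$$R_u=H_u(H_u+\tau)^{-1},\qquad I_\tau(u,v;\mu)=\int v(\alpha)\langle\mu_\alpha,R_u\mu_\alpha\rangle\,d\nu=\langle\Gamma_v,R_u\rangle_{HS}.$$

With uniform measures on units and periods, $\hat I(D)=I_\tau(1_D,1;W)$, and the operator norm of the kernel $W-M$ is $\Delta$.

**Lemma 2.** *Let $\mu,\mu'$ be two such kernels at operator-norm distance $\delta$. For all weights $u,v$,*

$$\|\Gamma_v-\Gamma'_v\|_{HS}\le2\delta,\qquad\|R_u\|_{HS}\le e/\tau,\qquad|I_\tau(u,v;\mu)-I_\tau(u,v;\mu')|\le4e\delta/\tau.$$

*Proof.* As operators, $\Gamma_v-\Gamma_v'=(\mu-\mu')^*v\mu+\mu'^*v(\mu-\mu')$. Both $\mu$ and $\mu'$ have Hilbert–Schmidt norm at most one, which gives the first bound. The second follows from $\|H_u\|_{HS}\le e$.

The exponential is $e$-Lipschitz on $[-1,1]$, so $\|H_u-H_u'\|_{HS}\le2e\delta$. The identity

$$R_u-R_u'=\tau(H_u'+\tau)^{-1}(H_u-H_u')(H_u+\tau)^{-1}$$

gives $\|R_u-R'_u\|_{HS}\le2e\delta/\tau$. The last bound follows from these estimates and $\|\Gamma'_v\|_{HS}\le1$. ∎

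For measurable $B\subset\mathcal A$, define

$$V_J(B)=\int_B\|\Pi_J\mu_\alpha\|^2d\nu,\qquad\hat I(D,B)=\frac1n\sum_{i:\alpha_i\in B}\langle W_i,\hat R_DW_i\rangle_T.$$

The following lemma is the main step. It shows that no choice of units can hide the information of a group from which it takes a fixed share.

**Lemma 3.** *Fix $B$, a nonempty $J$ and $\delta>0$. Uniformly over sets $D$ containing at least $\delta n$ units from each group in $J$,*

$$\hat I(D,B)\ge V_J(B)-o_p(1).$$

*Proof.* We start with the population. Let $\mathcal U$ be the set of weights $u$ with $\int_{A_j}u\,d\nu\ge\delta/2$ for all $j\in J$. Fix $u\in\mathcal U$ and put $\xi(\omega)=\sqrt u\,\mu(\cdot,\omega)\in L^2(\nu)$. Then

$$\langle h,H_uh\rangle=\sum_{k\ge0}\frac1{k!}\Big\|\int h\,\xi^{\otimes k}d\pi\Big\|^2.$$

If $H_uh=0$, every term vanishes. Since $\xi$ is bounded, $\int h\,e^{\mathrm i\langle\xi,w\rangle}d\pi=0$ for all $w\in L^2(\nu)$. Uniqueness of Fourier transforms on a separable Hilbert space gives $E_\pi[h\mid\xi]=0$.

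The map $\xi$ generates $\mathcal F_{\{u>0\}}$, which contains $\mathcal F_J$ by cohesion. Thus $L^2(\mathcal F_J)\subset(\ker H_u)^\perp$. As $\tau\downarrow0$, $R_u$ increases to the projection on $(\ker H_u)^\perp$. Hence

$$\lim_{\tau\downarrow0}I_\tau(u,1_B;\mu)\ge V_J(B).$$

The set $\mathcal U$ is compact and metrizable in the weak topology of $L^2(\nu)$. Weak convergence of weights gives pointwise convergence of the kernels $H_u$, and hence Hilbert–Schmidt convergence by bounded convergence. So $I_\tau(u,1_B;\mu)$ is weakly continuous in $u$.

For $\epsilon>0$, the open sets $\{u:I_\tau(u,1_B;\mu)>V_J(B)-\epsilon\}$ increase as $\tau\downarrow0$ and cover $\mathcal U$. By compactness, some $\tau_0>0$ satisfies

$$I_{\tau_0}(u,1_B;\mu)>V_J(B)-\epsilon\quad\text{for all }u\in\mathcal U.\tag{9}$$

We now transfer (9) to the sample. Choose $\mu^\circ$ with $|\mu^\circ|\le1$ and $\|\mu-\mu^\circ\|_{L^2}\le\epsilon\tau_0$, constant on the rectangles of finite partitions of $\mathcal A$ and $\Omega$. Let the first partition refine both the groups and $\{B,B^c\}$. Put $M^\circ_{it}=\mu^\circ(\alpha_i,\omega_t)$. By (8) and Lemma 1,

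$$\|W-M^\circ\|_{op}/\sqrt{nT}\le\epsilon\tau_0+o_p(1).$$

Given $D$, define $u_D$ on each type cell as the fraction of its sampled units that lie in $D$, or zero if it has none. With probability tending to one, $u_D\in\mathcal U$ for every admissible $D$.

For the step kernel, $I_{\tau_0}$ is a continuous function of finitely many variables: the cell masses in both spaces and the cell means of the weight. These variables range over a compact set, and the sample cell masses converge. Thus, uniformly in $D$,

$$I_{\tau_0}(1_D,1_B;M^\circ)=I_{\tau_0}(u_D,1_B;\mu^\circ)+o_p(1).$$

Eventually $\tau\le\tau_0$. Monotonicity in $\tau$, two applications of Lemma 2, and (9) give

$$\hat I(D,B)\ge I_{\tau_0}(1_D,1_B;W)\ge V_J(B)-(1+8e)\epsilon-o_p(1).$$

Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *The true group $G_j^0=\{i\le n:g_i^0=j\}$ satisfies $\hat I(G_j^0)\le V_j+o_p(1)$.*

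*Proof.* By Lemmas 1 and 2, we may replace $W$ by $M$. Let $H$ and $R$ be the resulting matrices for $G_j^0$.

Write $\mu_\alpha=a_\alpha+\eta_\alpha$ with $a_\alpha=\Pi_j\mu_\alpha$. A regular conditional distribution gives jointly measurable versions with $|a|\le1$ and $|\eta|\le2$. Let $a_i,\eta_i$ be their sample rows. Since $0\preceq R\preceq I$ and $R\preceq H/\tau$,

$$\Big(\frac1n\sum_i\langle M_i,RM_i\rangle_T\Big)^{1/2}\le\Big(\frac1n\sum_i\|a_i\|_T^2\Big)^{1/2}+\Big(\frac1{n\tau}\sum_i\langle\eta_i,H\eta_i\rangle_T\Big)^{1/2}.$$

The first term on the right tends to $V_j^{1/2}$ by (8). Expanding the exponential in the second gives

$$\langle\eta_i,H\eta_i\rangle_T=\sum_{k\ge0}\frac1{k!\,n^k}\sum_{i_1,\dots,i_k\in G_j^0}\Big(\frac1T\sum_t\eta_{it}M_{i_1t}\cdots M_{i_kt}\Big)^2.$$

Condition on the types. By (6), each product of responses from group $j$ is $\mathcal F_j$-measurable, while $E_\pi[\eta_\alpha\mid\mathcal F_j]=0$. Each time average therefore has centered summands bounded by 2, and its second moment is $O(1/T)$ uniformly. The weights sum to at most $e$. The second term is thus $O_p((\tau T)^{-1/2})=o_p(1)$. ∎

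**Proof of Theorem 2.** Fix $K$ and $\delta>0$. For a partition $G$, let $J_k=\{j:p_{jk}\ge\delta\}$. Apply Lemma 3 to each cluster with $J_k$ nonempty, and use $\hat I\ge0$ for the others. Then apply (7) to the numbers $p_{jk}1\{j\in J_k\}$. The omitted mass is at most $KS\delta$, so uniformly in $G$,

$$\hat Q(G)\ge Q_0+\gamma\operatorname{imp}(G)-2KS\delta-o_p(1).$$

Since $\delta$ is arbitrary,

$$\min_G\{\hat Q(G)-Q_0-\gamma\operatorname{imp}(G)\}\ge-o_p(1).\tag{10}$$

For $K\ge S$, Lemma 4 gives $\hat Q(\hat G^K)\le\hat Q(G^0)\le Q_0+o_p(1)$. Hence $\operatorname{imp}(\hat G^K)=o_p(1)$.

Assign each cluster to its plurality group. A group assigned no cluster contributes its entire sample share to the impurity. For $K=S$, the assignment is therefore a bijection with probability tending to one. The misclassified fraction then equals the impurity. ∎

We record one consequence. After relabeling, Lemma 3 gives $\hat I(\hat G^S_j)\ge V_j-o_p(1)$ for each $j$, while $\hat Q(\hat G^S)\le Q_0+o_p(1)$. So $\hat I(\hat G^S_j)\to_pV_j$. Applying Lemma 3 to both $B$ and $B^c$ now yields

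$$\hat I(\hat G^S_j,B)\to_pV_j(B)\quad\text{for every fixed measurable }B.\tag{11}$$

### C. Proofs of Theorems 3 and 4

Under (D1), each group is also open. By full support and continuity, (6) holds for every $\alpha\in A_j$. Time averages of a continuous function on $\Theta\times\Omega$, with $\Theta$ compact metric, converge in probability uniformly over $\Theta$, by a finite-net argument.

**Proof of Theorem 3(i).** Let $q_{\alpha,\omega}>0$ be the density of $P_{\alpha,\omega}$ with respect to one fixed member of the family. It is continuous in $L^1$.

Along a convergent sequence of arguments $(s,\alpha,\alpha',\omega)$, the integrands $q_{\alpha,\omega}^{1-s}q_{\alpha',\omega}^s$ converge in measure. They are dominated by the uniformly integrable sequence $q_{\alpha,\omega}+q_{\alpha',\omega}$. So $\rho$ is continuous and positive on a compact set, and the same holds for $\rho^{\mathcal P}$. In particular, $C(\alpha,\alpha')$ is continuous, and $C$ is finite and attained.

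If $C(\alpha,\alpha')=0$, then $P_{\alpha,\omega}=P_{\alpha',\omega}$ for almost all $\omega$, so $\mu_\alpha=\mu_{\alpha'}$ in $L^2(\pi)$. Condition (D2) excludes this for types in different groups. Thus $C>0$.

The densities of the discretized laws are conditional expectations of $q$, and they converge to $q$ in $L^1$ by martingale convergence. The same domination argument and Jensen's inequality give $\rho^{\mathcal P_k}\downarrow\rho$ pointwise. Dini's theorem makes the convergence uniform, so $C_{\mathcal P_k}\uparrow C$. ∎

**Proof of Theorem 3(ii).** We may assume $C_{\mathcal P}>0$. Discard the null cells of $\mathcal P$, and let $p(\alpha,\omega)=E_{\alpha,\omega}Z$. By (D1), this vector is continuous and its coordinates are at least some $c_0>0$. Write $p_{it}=p(\alpha_i,\omega_t)$ and $\varepsilon_{it}=Z_{it}-p_{it}$.

*The templates are accurate.* Hoeffding's inequality, conditional on types and states, and a union bound give

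$$\max_{i\ne l\le n}\Big\{|\langle Z_i,Z_l\rangle_T-\langle p_i,p_l\rangle_T|+|\langle\varepsilon_i,\varepsilon_l\rangle_T|\Big\}=O_p\big(\sqrt{\log n/T}\big).\tag{12}$$

Fix $\delta>0$. Cover $\mathcal A$ by finitely many nonempty open sets on which $p(\alpha,\cdot)$ varies by at most $\delta$ in supremum norm. With probability tending to one, each contains at least $m+2$ pilot units. Hence $d(k,i)\le\delta+o_p(1)$, uniformly over $k$ and $i\in\mathcal N_k$.

For such a pair, choose pilot units $l,l'\notin\{k,i\}$ with $p_l$ within $\delta$ of $p_k$ and $p_{l'}$ within $\delta$ of $p_i$. Then

$$\|p_k-p_i\|_T^2\le|\langle p_k-p_i,p_l\rangle_T|+|\langle p_k-p_i,p_{l'}\rangle_T|+4\delta\le6\delta+o_p(1).$$

Thus

$$\max_{k\le n}\max_{i\in\mathcal N_k}\|p_k-p_i\|_T=o_p(1).\tag{13}$$

Let $\bar p_k$ and $\bar\varepsilon_k$ be averages over $\mathcal N_k$. Expanding the square and using (12) and $n\le T$ gives

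$$\max_k\|\bar\varepsilon_k\|_T^2\le2/m+O_p\big(\sqrt{\log n/n}\big)=o_p(\tau^2).$$

Once $\tau<c_0$, we have $\|\log\hat p_{kt}-\log p_{kt}\|_\infty\le\|\bar\varepsilon_{kt}\|/\tau+\|\bar p_{kt}-p_{kt}\|/c_0$. Therefore

$$\max_{k\le n}\frac1T\sum_t\|\log\hat p_{kt}-\log p_{kt}\|_\infty=o_p(1).\tag{14}$$

*The labels are correct.* Since $C_{\mathcal P}>0$, compactness bounds the $L^2(\pi)$ distance between $p(\alpha,\cdot)$ and $p(\alpha',\cdot)$ away from zero across groups. By uniform convergence of time averages and (13), every $\mathcal N_k$ lies in the group of $k$ with probability tending to one.

Let $D_j(\alpha)=\langle\mu_\alpha,\hat R_j\mu_\alpha\rangle_T$, where $\mu_\alpha$ is evaluated at the sampled states. The first two bounds of Lemma 2 give, simultaneously for all sets $\mathcal N$ of pilot units,

$$\Big|\frac1n\sum_{i\in\mathcal N}\big\{\langle W_i,\hat R_jW_i\rangle_T-D_j(\alpha_i)\big\}\Big|\le2e\Delta/\tau=o_p(\tau).\tag{15}$$

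Both $D_j(\alpha)$ and $\|\Pi_j\mu_\alpha\|^2$ are 2-Lipschitz in $\mu_\alpha$ for the supremum norm. Cover $\mathcal A$ by finitely many nonempty open sets $B$ on which $\mu_\alpha$ varies by at most $\delta$. Apply (11) and (15) to each, and divide by $\nu(B)>0$. This bounds the difference of the two functions by $4\delta+o_p(1)$ everywhere. Hence

$$\sup_\alpha\big|D_j(\alpha)-\|\Pi_j\mu_\alpha\|^2\big|=o_p(1).$$

For $\alpha\in A_j$ and $l\ne j$,

$$\|\Pi_j\mu_\alpha\|^2-\|\Pi_l\mu_\alpha\|^2=\|\mu_\alpha-\Pi_l\mu_\alpha\|^2.$$

By (D2) and compactness, the right side is bounded away from zero. Apply (15) to $\mathcal N_k$ and divide by $m/n\ge\tau$. It follows that Step 3 labels every template correctly with probability tending to one.

*The error exponent.* Put $\ell_i(\alpha)=T^{-1}\sum_tZ_{it}'\log p(\alpha,\omega_t)$. Measure the distance between types by $\sup_\omega\|\log p(\alpha,\omega)-\log p(\alpha',\omega)\|_\infty$. Let $\mathcal A_\delta$ be a union of finite $\delta$-nets, one inside each group.

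With probability tending to one, all labels are correct, the quantity in (14) is at most $\delta$, and every type is within $\delta$ of a pilot type. On this event, compare the winning template for unit $i$ with one whose type is within $\delta$ of $\alpha_i$. We see that $\tilde g_i\ne g_i^0$ implies

$$\mathcal E_i=\{\ell_i(\alpha')\ge\ell_i(\alpha_i)-4\delta\ \text{ for some }\alpha'\in\mathcal A_\delta\setminus A_{g_i^0}\}.$$

The bound (14) controls the score of every possible data sequence, so this implication also holds for pilot units.

For fixed $\alpha'$ and $s\in[0,1]$, Markov's inequality bounds the conditional probability of the corresponding event by

$$\exp\Big\{4\delta T+\sum_t\log\rho_s^{\mathcal P}(\alpha_i,\alpha',\omega_t)\Big\}.$$

On an event that depends only on the states and has probability tending to one, the time average of $\log\rho^{\mathcal P}$ is uniformly within $\delta$ of its integral. On that event, optimizing over $s$ gives

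$$P(\mathcal E_i\mid\text{types, states})\le|\mathcal A_\delta|\exp\{-T(C_{\mathcal P}-5\delta)\}.$$

Apply Markov's inequality to $N^{-1}\sum_i1_{\mathcal E_i}$ with $\delta=\epsilon/6$ to obtain (ii). Exact recovery follows when the bound in (ii) is below $1/N$. ∎

**Proof of Theorem 4.** Let $e_T$ be the Bayes error for classifying one unit, given the model and the states. Conditionally on the states, units are i.i.d. and the posterior factorizes. The conditional probability of recovering all memberships up to labels is therefore at most $S!(1-e_T)^N$. It suffices to show $Ne_T\to_p\infty$.

Fix $\delta>0$. Choose nonempty open sets $U\subset A_j$ and $U'\subset A_l$, $j\ne l$, with $C(\alpha,\alpha')<C+\delta$ on $U\times U'$. Let $q_\alpha^T$ be the density of a unit's history given the states. Then

$$e_T\ge\int\min\Big(\int_Uq_\alpha^Td\nu,\int_{U'}q_{\alpha'}^Td\nu\Big)\ge\int_U\int_{U'}a_T(\alpha,\alpha')\,d\nu\,d\nu,$$

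where $a_T(\alpha,\alpha')=\int\min(q_\alpha^T,q_{\alpha'}^T)$.

Fix such a pair. The convex function $\Lambda(s)=\int\log\rho_s\,d\pi$ vanishes at 0 and 1 and has a negative minimum. Let $s\in(0,1)$ be a minimizer, so that $\Lambda'(s)=0$. Put $\Lambda_t(s)=\log\rho_s(\alpha,\alpha',\omega_t)$ and $L_T=\log(q_{\alpha'}^T/q_\alpha^T)$. Let $\tilde E$ be expectation under the product law proportional to $(q_\alpha^T)^{1-s}(q_{\alpha'}^T)^s$. A change of measure and Jensen's inequality give

$$a_T\ge e^{\sum_t\Lambda_t(s)}\,\tilde Ee^{-|L_T|}\ge\exp\Big\{\sum_t\Lambda_t(s)-\tilde E|L_T|\Big\}.$$

Under this law, the summands of $L_T$ are independent with means $\Lambda_t'(s)$. Their second moments are uniformly bounded, because $x^s(\log x)^2/(1+x)$ is bounded and $\rho$ is bounded below. Hence

$$\tilde E|L_T|\le\Big|\sum_t\Lambda_t'(s)\Big|+O(\sqrt T)=o_p(T).$$

Also $T^{-1}\sum_t\Lambda_t(s)\to_p-C(\alpha,\alpha')$. So $a_T\ge e^{-T(C+2\delta)}$ with probability tending to one, for each pair.

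By bounded convergence, the expected measure of the pairs for which this fails tends to zero. Therefore, with probability tending to one,

$$e_T\ge\tfrac12\nu(U)\nu(U')e^{-T(C+2\delta)}.$$

Choosing $\delta$ small proves the theorem. ∎

### D. Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5.** (i) For $K\ge S$, Lemma 4 and (10) give $\hat Q(\hat G^K)\to_pQ_0$. For $K<S$, at least $S-K$ groups are the plurality group of no cluster. Then (10) gives

$$\hat Q(\hat G^K)\ge Q_0+\gamma(S-K)\min_j\nu(A_j)-o_p(1).$$

The stated range of $\kappa$ makes $K=S$ the unique minimizer of (5) with probability tending to one.

(ii) Let the states be i.i.d. uniform on $\{-1,1\}^{\mathbb N}$, and let the types $(g,v)$ be uniform on $\{1,2\}\times[1,2]^{\mathbb N}$. Take $y\in\{-1,1\}$ with conditional mean

$$\sum_kc_{gk}v_k\omega_k,\qquad c_{gk}\ge0,\quad\sum_{g,k}c_{gk}\le1/4.$$

Use $\psi=\tanh$, so that $\mu$ is a fixed positive multiple of this mean. By Example 3, $S=1$ if the sequences $c_{1\cdot}$ and $c_{2\cdot}$ have the same support. If neither support contains the other, then $S=2$ and (D2) holds. In both cases the other assumptions hold, with the product topologies.

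Suppose $\check S$ is consistent in all these models. Starting from $c=0$, repeat the following for $r=1,2,\dots$.

1. Take unused indices $k,k'$ and set $c_{1k}=c_{2k'}=\epsilon_r>0$. Call the resulting two-group model $P_r$.
2. By consistency, choose a sample size $(N_r,T_r)$, later in the sequence than all previous choices, with $P_r(\check S=2)\ge3/4$.
3. Set $c_{2k}=c_{1k'}=\epsilon_r'$, where $0<\epsilon_r'\le1/(16N_rT_r)$.

Take $\epsilon_1\le1/16$, and make each of $\epsilon_1',\epsilon_2,\epsilon_2',\dots$ at most a quarter of its predecessor. The limit model $P_\infty$ is admissible and has equal supports, so it has $S=1$.

Its coefficients differ from those of $P_r$ by at most $1/(4N_rT_r)$ in total. Given the same types and states, each outcome probability differs by at most that amount. The two laws of an $N_r\times T_r$ sample are therefore within $1/4$ in total variation. Hence $P_\infty(\check S=2)\ge1/2$ at every $(N_r,T_r)$, which contradicts consistency. ∎

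**Proof of Corollary 1.** Let $\Omega$ be the support of $\pi$, and let $\mathcal A$ be the disjoint union of the supports of the coefficients. In each of the four families, $\theta\mapsto E_\theta\tanh(y)$ is smooth and strictly increasing. By Example 1, the types with $g=j$ form a cohesive set with field $\sigma(f_0,f_j)$.

Since $\omega$ has a density, a nonzero linear function of $f_j$ is not a function of $(f_0,f_l)$ for $l\ne j$. This gives (D2) and distinct fields, and hence Assumption B.

The regressors are normal with bounded means, so their densities are uniformly bounded below near zero. The conditional mean of $\tanh(y)$ is uniformly Lipschitz in $x$ there. The law of $x$ is Lipschitz in $(\alpha,\omega)$ in total variation. So is the law of $y$ given $x$, with a constant at most $L_0e^{L_0\|x\|}$ for some $L_0$, which has bounded expectation. Finally, all the laws $P_{\alpha,\omega}$ have positive densities with respect to a common measure. These facts give Assumptions C and (D1). ∎
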